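# Frequent Queries of Bounded Width in Incremental Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FARMER algorithm finds frequent first order queries without generating two equivalent ones, but its guarantee excludes function symbols and repeated atoms. We admit both. Every query gets a *width*, which measures the repetition that feeds into its joins. FARMER's queries and rooted trees have width one. For modes that do not unify with each other and have a bounded number of inputs, we list the frequent queries of any fixed width, one from each θ-subsumption equivalence class, in incremental polynomial time. A frequency test counts as one step here. If the whole bias has bounded width and the data respects its recall numbers, the bound also covers counting. Unless P = NP, neither the bound on the width nor the ban on unifiable modes can be dropped.

## 1 Introduction

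Association rules over several tables are derived from frequent queries. The WARMR algorithm of Dehaspe and De Raedt [1997] searches for these queries level by level, and removes equivalent ones with NP-complete θ-subsumption tests. Nijssen and Kok [2001] proved that their algorithm FARMER generates no equivalent queries if the bias is *redundancy restricted*. Such a bias forbids two atoms that differ only in their outputs, so that a query cannot, for instance, compare two purchases of the same product. They singled out the removal of this restriction as further work.

Later research took several directions. Nijssen and Kok [2003] changed the meaning of queries by adopting a form of Object Identity. Goethals and Van den Bussche [2002] kept the meaning and asked for classes of queries that can be generated efficiently up to equivalence. Ramon *et al.* [2011] studied generation without a frequency constraint, and Kuželka and Železný [2011] built irreducible tree-like features from smaller blocks. The closest result is that of Dries and Nijssen [2012], who list frequent rooted trees up to equivalence in *incremental polynomial time*. This means that the time until the next output is polynomial in the input and the earlier output [Johnson *et al.*, 1988]. We know of no such bound for queries in which repeated atoms are joined.

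We consider biases in which no two modes unify, and obtain two results:

- For a fixed width and a fixed number of inputs per mode, the frequent queries can be listed without equivalent pairs in incremental polynomial time, counting a frequency test as one step (Corollary 4.1). This covers redundancy restricted biases, rooted trees, and all biases of bounded recall and depth. The last class contains cyclic queries for which θ-subsumption is NP-complete.
- Suppose that each mode has a place for an arbitrary constant, and may be repeated either freely or not at all. Unless P = NP, mining data that respects the recalls is possible in incremental polynomial time exactly when the modes allow no join (Theorem 5.1).

Unlike FARMER, our algorithm does test subsumption, but it has always produced enough output to pay for the tests. Horváth and Ramon [2010] earlier reached incremental polynomial time despite NP-complete matching, for subgraph isomorphism and by other means. For the tree-shaped parts of a query we borrow an idea of Dries and Nijssen: split a tree at its first branching and look up the parts in the earlier output.

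Section 2 recalls the setting of FARMER and Section 3 defines width. Section 4 presents and analyses the algorithm. Section 5 contains the lower bounds and Section 6 the remaining questions.

## 2 FARMER

A *mode* is an atom, possibly with constants and function symbols, whose variables are replaced by typed input parameters ($+$) and output parameters ($-$). Every mode has at least one and at most $k$ inputs. As in [Muggleton, 1995], a mode $m$ has a *recall* $\rho(m)\in\{1,2,\ldots,\infty\}$, which is 1 if $m$ has no outputs. The mode is *repeatable* if $\rho(m)>1$.

A *bias* $\mathcal B$, of length $|\mathcal B|$, consists of typed key variables and a finite set of modes. It is *separated* if no two modes unify when all parameters are read as distinct variables. Except in Theorem 5.2, all biases are separated.

A *query* is a finite set of atoms that can be built one atom at a time from the modes. Inputs are filled with key variables or outputs of earlier atoms, of the right type. Outputs are filled with distinct new variables. At most $\rho(m)$ atoms of mode $m$ may have the same inputs.

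If an output of $A$ is an input of $A'$, then $A$ is a *parent* of $A'$ and $A'$ is a *child* of $A$. Ancestors and descendants are always proper. A *sink* is an atom without children. A *subquery* is a subset that is closed under parents. The bias may also bound the *depth*, which is the length of the longest chain of parents.

We write $Q\succeq Q'$ if $Q\theta\subseteq Q'$ for a substitution $\theta$ that fixes the key variables. Two queries are *equivalent* if this holds in both directions. By separation, $\theta$ sends every atom to an atom of the same mode. It therefore amounts to a *homomorphism*: a map $h$ on atoms that preserves modes and key inputs, and turns an input taken from the $j$-th output of $A$ into one taken from the $j$-th output of $h(A)$. The image of a homomorphism is a subquery.

A query is *reduced* if all its homomorphisms to itself are injective. Every query is equivalent to a reduced subquery, and equivalent reduced queries are renamings of each other [Plotkin, 1969]. We identify such renamings.

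A *knowledge base* is a finite set of ground facts with a list of key values. The *support* of a query is the number of key values for which it succeeds. The knowledge base *respects the recalls* if, for every mode $m$ and every tuple of input values, at most $\rho(m)$ facts match.

We allow *frequent* to be any property that holds for the empty query and is inherited by subqueries. A minimum support combined with a maximum size is the usual example.

A bias is redundancy restricted if it has no function symbols, all recalls are 1, and modes of the same predicate differ only in constants. Such a bias is separated, and Corollary 4.1 of [Nijssen and Kok, 2001] states that FARMER then generates no two equivalent queries. The proof shows that all generated queries are reduced.

Repetition destroys this argument. Take the mode $b(+A,-B)$ with recall 2 and the mode $s(+B,+B)$. The query

$$b(X,Y_1),\; b(X,Y_2),\; s(Y_1,Y_2) \qquad (1)$$

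is reduced, but its only subquery with two atoms is not. A search that adds single atoms to reduced queries never finds it.

## 3 Names and width

The *name* of an atom is its Skolem term. It consists of the mode and, for each input, either the key variable or the name of the parent together with the number of the output used. Homomorphisms preserve names. We store names with shared subterms, and speak of their parents and children as we do for atoms. A name is repeatable if its mode is. A name of a query is *maximal* if it has no child among the names of that query.

A name is *plural* if it or one of its ancestors is repeatable, and *single* otherwise. By induction, a query has at most one atom with a given single name. An input is plural if it comes from a plural name. A *join* is a name with at least two plural inputs.

A name of $Q$ is *inner* if it is single or an ancestor of a join of $Q$. Otherwise it is *outer*. Atoms inherit all these terms from their names. The definitions give:

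$$\text{a child of an outer name is outer and has exactly one plural input.}\qquad(2)$$

**Definition 3.1** *Let $w\ge1$. A query has width at most $w$ if*

1. *every inner name has at most $w$ atoms, and*
2. *every join has at most $w$ ancestor names that are repeatable or joins.*

*A bias has width at most $w$ if all its queries do.*

Every query has a finite width, and passing to a subquery does not increase it. Query (1) has width 2. Queries without joins have width 1, however much repetition they contain. These include all queries of a redundancy restricted bias, and the rooted trees, which arise from modes with one input. If the recalls are at most $r$ and the depth is at most $d$, the width is bounded in terms of $r$, $d$ and $k$ alone, whatever the number of modes.

Subsumption is NP-complete already for width 3. Given a graph, take a mode $a(+K,v,-A)$ of recall 3 for each vertex $v$, and a mode $e(+A,+A)$. Let $Q$ have one $a$-atom per vertex and one $e$-atom per edge. Let $Q'$ have three $a$-atoms per vertex, one per colour, and for each edge the $e$-atoms between different colours. Then $Q\succeq Q'$ iff the graph is 3-colourable.

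The next theorem explains why this does no harm: a query with many joins has very many reduced subqueries. Call a join *last* if it is not an ancestor of another join of the query.

**Theorem 3.1** *A query of width at most $w$ with $s$ maximal names has at least $2^s$ pairwise inequivalent reduced subqueries. It has at most $s$ last joins and at most $(w+1)s$ joins, counted as names.*

**Proof** Choose one atom for each maximal name. Any subset of these atoms, together with its ancestors, is a subquery. In it each chosen atom is the only one with its name. A homomorphism of the subquery to itself therefore fixes the chosen atoms, and hence their ancestors. So the subquery is reduced. Different subsets give different sets of names, and thus inequivalent queries.

Starting from a maximal name, follow the plural input upward as long as there is exactly one. The only last join that can equal the starting name or be an ancestor of it is the name at which this walk stops. Every name leads down to a maximal name, so there are at most $s$ last joins. Every other join is an ancestor of a last join, and Definition 3.1 gives the final bound. □

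## 4 REAPER

We call our algorithm REAPER. The first subsection explains how it matches queries and the second how it searches. The numbers $w$ and $k$ are fixed, and the constants in $O(\cdot)$ may depend on them.

### 4.1 Matching

One procedure serves for both subsumption and counting. Its *targets* are the atoms of another query, or the facts of a knowledge base for one key value. Images of atoms *agree* if they give the same values to common variables.

We call the single atoms and the parents of join atoms *pinned*. For each of their names $\nu$, the procedure needs a set $F(\nu)$ that contains every possible image.

```
Match(Q)
for all choices of an image in F(name of A) for each pinned A do
  for all atoms A, children before parents, do
    M(A) := the targets of the mode of A that agree with
            the key and with the chosen images
    if A is not pinned then
      delete t from M(A) if for some child A' of A
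      no member of M(A') agrees with t
  if no M(A) is empty then return true
return false
```

The inner loop is the evaluation method for acyclic queries of Yannakakis [1981].

**Theorem 4.1** *Let $Q$ have width at most $w$ and $s$ maximal names. In time $2^{O(s)}$ times a polynomial in the input size one can*

- *(a) decide $Q\succeq Q'$ for any $Q'$ of width at most $w$;*
- *(b) decide whether $Q$ is reduced;*
- *(c) compute the support of $Q$, if the bias has width at most $w$ and the knowledge base respects the recalls.*

**Proof** If a match exists, its images survive in the sets $M(A)$ for the corresponding choice. Conversely, suppose that no $M(A)$ is empty. Each atom has at most one input from an unpinned parent. We can therefore select images from the sets $M(A)$, parents first, each agreeing with the image of that parent. This gives a match.

By Theorem 3.1 there are at most $wk(w+1)s$ pinned plural atoms. It thus suffices to find sets with $|F(\nu)|\le w$ for inner names and $|F(\nu)|\le1$ for single names.

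(a) If some name of $Q$ is missing from $Q'$, the answer is no. Otherwise the inner names of $Q$ are inner in $Q'$. Take for $F(\nu)$ the atoms of $Q'$ named $\nu$.

(b) Every proper subquery misses a sink. So $Q$ is reduced iff there is no sink $A$ with $Q\succeq Q\setminus\{A\}$.

(c) Let $\nu$ have mode $m$. Define $F(\nu)$ inductively as the facts of mode $m$ whose inputs come, as $\nu$ prescribes, from the key value and from the sets $F$ of the parents. Put $c(\nu)=\rho(m)\prod c(\mu)$, with one factor for each input that comes from a parent $\mu$. Then $|F(\nu)|\le c(\nu)$, and $c(\nu)=1$ for single names.

Now go through the names of $Q$, parents first. On every input tuple add atoms until there are as many as the recall allows, or at least $w+1$. The result is a query with the same names and at least $\min(c(\nu),w+1)$ atoms named $\nu$. Its width is at most $w$, so $c(\nu)\le w$ for inner $\nu$. □

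### 4.2 Search

#### Candidate generation algorithm

REAPER keeps the list $L$ of its outputs. Let Refine($L$) be the set of queries obtained by adding one atom to a member of $L$. Query (1) shows that a second kind of candidate is needed. To describe it, we divide the set $T$ of names of a query into parts.

*Segments.* A plural inner name is *plain* if it is neither repeatable nor a join, and is the only child in $T$ of its plural parent. The plural inner names fall into *segments*. These are the maximal paths $\nu_1,\ldots,\nu_\ell$ in which $\nu_1$ is not plain and each $\nu_{i+1}$ is a plain child of $\nu_i$.

For $i<\ell$, an atom named $\nu_i$ has at most one child. Indeed, the child is named $\nu_{i+1}$, its recall is 1, and its other inputs are determined by its name. The atoms of a segment therefore form disjoint paths that start at $\nu_1$. We call these *strands*. A strand is *complete* if it has $\ell$ atoms.

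*Trunk and crown.* A *trunk* is a path of outer names, possibly empty, whose first name has only inner parents. Given a trunk, the remaining outer names form the *crown*. A *root* is a crown name without a parent in the crown. By (2), the crown is closed under children. Every crown name that is not a root has one parent in the crown and otherwise only single parents.

*Skeletons.* A *skeleton* for $T$ and a trunk is a query that consists of

1. one atom for each single name and each trunk name;
2. for each segment at most $w$ strands, each of which is complete or has at most $w$ atoms.

A candidate of the second kind is a skeleton that carries the crowns of $p=w^k+1$ earlier outputs.

```
Assemble(L)
for all name sets T of members of Refine(L) of width at most w do
  for all trunks of T and all skeletons S do
    for all G_1, ..., G_p in L whose names lie in T do
      for all choices, for each i and each root ν,
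              of inputs in S for an atom named ν do
        add to S a new copy of the crown atoms of every G_i;
          root atoms get the chosen inputs, and the other
          atoms take their single parents from S
        keep the result if it is a query with name set T
```

The main loop produces one query per round.

```
Reaper
output the empty query and put it in L
repeat
  C := the reduced queries of width at most w in
       Refine(L) ∪ Assemble(L) that are not in L
  for all Q in C do
    test whether Q is frequent, unless the answer
    is already known for an equivalent query
  if no member of C is frequent then stop
  output a smallest frequent member of C and add it to L
```

#### Candidate generation discussion

We first show that the two kinds of candidates suffice, and then that there are few of them. The main result follows from these two facts.

**Theorem 4.2** *Let $Q$ be a nonempty reduced query of width at most $w$. If $L$ contains all reduced proper subqueries of $Q$, then $Q$ belongs to* Refine($L$) *or to* Assemble($L$).

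**Proof** If $Q\setminus\{A\}$ is reduced for some sink $A$, then $Q$ is in Refine($L$). Assume that there is no such sink. We exhibit the choices with which Assemble builds $Q$.

*The names.* Let $T$ be the set of names of $Q$, and let $\nu$ be maximal in it. Delete all atoms named $\nu$ and pass to an equivalent reduced subquery $G$. Then $G$ is in $L$ and has the names $T\setminus\{\nu\}$. Adding one atom named $\nu$ gives a member of Refine($L$) with name set $T$. It has no more atoms of any name than $Q$ has, so its width is at most $w$.

*The strands.* A segment $\nu_1,\ldots,\nu_\ell$ has at most $w$ strands in $Q$, because $\nu_1$ is inner. Suppose that it has a strand of $i$ atoms, where $1<i<\ell$, but no strand of $i-1$ atoms. The last atom $A$ of this strand is a sink. Let $B$ be the atom before it.

Take any homomorphism $h$ of $Q\setminus\{A\}$ to itself. The atom $h(B)$ is named $\nu_{i-1}$. No strand of $Q$ ends there, so $h(B)$ has a child $A'$ in $Q$ named $\nu_i$. The other inputs of $A$ and $A'$ are key variables or outputs of single atoms. They coincide and are fixed by $h$. Hence $h(A)=A'$ extends $h$ to a homomorphism of $Q$ to itself, which must be injective. So $Q\setminus\{A\}$ is reduced, against our assumption.

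An incomplete strand of $i$ atoms is therefore accompanied by strands of $i-1,i-2,\ldots,1$ atoms. It follows that $i\le w$.

*The trunk.* Start with the empty trunk. As long as $Q$ has exactly one root atom, append its name to the trunk. The new roots are children of this name, so the trunk remains a path. At the end every trunk name has one atom, and the atoms of $Q$ outside the crown form a skeleton $S$. If there are no root atoms, then $Q=S$ and we take all $G_i$ empty.

*The crown.* Otherwise there are at least two root atoms. A root has at most $w^k$ possible input tuples in $S$. We can thus divide the root atoms into at most $w^k$ nonempty classes such that, within a class, atoms with the same name have the same inputs. If there is only one class, split it into two.

Let $G_i$ be the smallest subquery that contains class $i$ and all its descendants. It is a proper subquery, since it misses the root atoms of the other classes.

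Let $h$ be a homomorphism of $G_i$ to itself. It sends a root atom to one with the same name, and therefore with the same inputs. So $h$ fixes the parents of root atoms, and with them all their ancestors. It also fixes the single atoms. Thus it fixes every atom of $G_i$ outside the crown.

No atom of $Q\setminus G_i$ is a child of a crown atom of $G_i$. Hence $h$ extends by the identity to $Q$, and is injective. This shows that $G_i$ is reduced, so it belongs to $L$. The crowns of the $G_i$ partition the crown of $Q$. With the unused $G_i$ empty, Assemble builds $Q$. □

**Theorem 4.3** *Let $L$ consist of $N$ queries of width at most $w$, each with at most $n$ atoms, and contain all their reduced subqueries. Then every member of* Refine($L$) *and* Assemble($L$) *has $O(n+1)$ atoms and at most $1+\log_2N$ maximal names. Both sets can be computed in time polynomial in $N$, $n$ and $|\mathcal B|$.*

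**Proof** By Theorem 3.1 a member of $L$ has at most $\log_2N$ maximal names. One more atom adds at most one. Every assembled query has the name set of a member of Refine($L$), and at most $w(n+1)+pn$ atoms. This proves the first claim.

Refine($L$) has at most $N|\mathcal B|\,((n+1)|\mathcal B|)^k$ members. Fix a set $T$ used by Assemble, with $s\le1+\log_2N$ maximal names.

We count its segments by their first names. A first name that is repeatable or a join is an ancestor of a last join. There are at most $ws$ of these. Any other first name has a plural parent with a second child.

To count the latter, take the graph on the plural names with one edge for each plural input. Redirect every edge that enters a join to a new leaf of its own. The result is a forest with at most $s+k(w+1)s$ leaves. In a forest, the number of nodes that share their parent with another node is at most twice the number of leaves. Altogether there are at most

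$$ws+2\bigl(s+k(w+1)s\bigr)\le 7kws$$

segments.

A nonempty trunk is determined by its last name, so there are at most $n+2$ trunks. A strand is determined by its length and the inputs of its first atom, which leaves at most $(w+1)w^k$ possibilities. The trunk atoms are determined by the inputs of the first one. Hence there are $2^{O(s)}$ skeletons.

Distinct roots lead to distinct maximal names, so there are at most $s$ roots. The two innermost loops thus have at most $N^p(w^k)^{ps}$ iterations. Since $2^s\le2N$, all these numbers are polynomial. □

**Corollary 4.1** *Fix $w$ and $k$. Take any separated bias with at most $k$ inputs per mode, and any notion of frequency that is inherited by subqueries.*

1. REAPER *outputs, in order of size, exactly one query from every equivalence class that contains a frequent query of width at most $w$. All outputs are reduced and frequent, and no two equivalent queries are tested for frequency.*
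2. *After $N$ outputs of at most $n$ atoms each, it produces the next output or stops within a number of steps and frequency tests that is polynomial in $N$, $n$ and $|\mathcal B|$.*
3. *Suppose that the bias has width at most $w$, the knowledge base respects the recalls, and frequency is given by a minimum support and possibly a maximum size. Then the whole algorithm, counting included, runs in incremental polynomial time.*

**Proof** Let $\mathcal R$ be the set of reduced frequent queries of width at most $w$. Each class in question contains exactly one member of $\mathcal R$, and $L\subseteq\mathcal R$ at all times.

Let $Q$ be a smallest member of $\mathcal R\setminus L$. Its reduced proper subqueries are in $\mathcal R$ and are smaller, so they are in $L$. By Theorem 4.2, $Q$ is in $C$. Every round therefore outputs a smallest missing member of $\mathcal R$, if there is one. There are finitely many queries of each size, so part 1 follows.

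It also follows that $L$ always contains the reduced subqueries of its members. Theorem 4.3 thus bounds the number of candidates in this and all earlier rounds. Each of them has $2^s\le2N$, so all tests of Theorem 4.1 take polynomial time. This proves parts 2 and 3. □

For $w=1$ the corollary contains both the guarantee for redundancy restricted biases and the incremental bound for rooted trees. For trees, note that an infinite recall places no condition on the data.

## 5 Hardness results

A *scheme* is a bias in which every mode contains a placeholder $\#$. Given a finite set of constants, each mode stands for its copies with these constants in place of $\#$. The scheme is separated if all resulting biases are.

The *mining problem* of a fixed scheme takes as input the constants, a knowledge base that respects the recalls, a minimum support, and a number $n$ in unary. It asks for the queries with at most $n$ atoms and sufficient support, one from each equivalence class. An algorithm is *output polynomial* if its total time is polynomial in the size of input and output. Incremental polynomial algorithms have this property.

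**Theorem 5.1** *Fix a separated scheme in which every recall is 1 or $\infty$. If no query has a join, the mining problem can be solved in incremental polynomial time. Otherwise it has no output polynomial algorithm unless* P = NP.

**Proof** Without joins the width is 1 and Corollary 4.1 applies. For the other case we reduce from 3-SAT.

*The names.* Take a join without joins among its ancestors. Write it out as a tree, and give each node its own constant. Call the resulting name $e$. At each of its $q\ge2$ plural inputs the plural ancestors form a path, which we call a *leg*. A leg begins with a repeatable name. If some leg has a second repeatable name, number the legs so that leg 2 does.

Obtain three more joins $u$, $v$ and $f$ from $e$ by keeping the subtree at the input of leg 1 and using new constants at all other nodes. In the following queries each required single atom occurs once. Legs are new copies unless we say that they are shared.

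A *post* is a copy of leg 1. A *link* between two posts consists of two join atoms, one on each post. In a link of kind 0 both atoms are named $e$ and share leg 2. A link of kind 1 depends on the scheme:

- (A) if $q\ge3$, both atoms are named $e$ and share leg 3;
- (B) if $q=2$ and leg 2 has a second repeatable name, both atoms are named $e$ and share only the part of leg 2 before that name;
- (C) otherwise both atoms are named $f$ and share their second leg.

*The knowledge base.* Let $\varphi$ be a 3-CNF formula with $m$ variables and at least one clause. For $x\in\{0,1\}^m$, let $Q_x$ be a row of posts connected by links of the kinds

$$0,\;x_1,\;1-x_1,\;\ldots,\;x_m,\;1-x_m,\;1,$$

with a $u$-atom on the first post and a $v$-atom on the last. All $Q_x$ have the same number $n=O(m)$ of atoms. No two are renamings of each other, since $x$ can be read off along the row.

Let $D$ be the similar query that has, for each variable, both two-link routes in parallel. For each clause take one copy of $D$ per literal, and delete from it the route that falsifies the literal. Let these copies share only the key and the single atoms. The result is a query, as every leg begins with infinite recall.

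Replace the variables of these queries by new constants, different for each clause. This gives a knowledge base that respects the recalls, with one key value per clause. As every mode has an input, a query succeeds for this key value iff it has a homomorphism into the query of the clause. Let the minimum support be the number of clauses, and let $n$ be the size bound.

*Crossing queries.* A *component* of a query is a connected component of its plural atoms under the parent relation. A query is *crossing* if some component has both a $u$-atom and a $v$-atom. Homomorphic images of crossing queries are crossing.

Passing from one post to another requires both join atoms of a link. A crossing subquery of the query of a clause therefore contains some $Q_x$ for which $x$ satisfies the clause. A frequent crossing query has at most $n$ atoms, so it must be a renaming of this $Q_x$. In particular, $x$ is the same for all clauses. Conversely, $Q_x$ is frequent if $x$ satisfies $\varphi$. Hence a crossing query is output iff $\varphi$ is satisfiable.

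*The other queries.* We claim that only $O(n^2)$ reduced frequent queries are not crossing. Such a query maps into $D$, so its names come from a fixed finite set. Since it is reduced, none of its components maps into a proper part of itself or into another component.

A component without joins is a tree over one leg, and maps onto a longest path. A component with one join name maps onto one join atom and its ancestors.

Suppose that a component has exactly two join names $g$ and $g'$. Their only common leg is leg 1, so some atom of leg 1 has descendants of both names. Take a deepest such atom $Z$, with descendants $A$ named $g$ and $A'$ named $g'$. Send the following atoms to the atom of the same name among $A'$ and its ancestors:

- the atoms named $g'$, and those whose names lie on the other legs of $g'$;
- the atoms of leg 1 that are one level deeper than $Z$ and have a descendant named $g'$, together with their descendants in leg 1.

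Send all remaining atoms to the atom of the same name among $A$ and its ancestors. The two rules coincide on leg 1 down to the level of $Z$. By the choice of $Z$, no atom of the second group has a descendant named $g$. So the map is a homomorphism.

Components with at most two join names therefore have bounded size. There are boundedly many of them, and each occurs at most once.

Three join names can occur only in case (C), and they are $\{u,e,f\}$ or $\{v,f,e\}$. We treat the first set; the second is symmetric. In case (C) legs cannot branch. The component is thus a bipartite graph whose vertices are posts and second legs, and whose edges are join atoms. Each second leg meets edges of only one name. No post has both a $u$-edge and an $f$-edge, since no post of $D$ has.

Take a shortest path from a post with a $u$-edge to a post with an $f$-edge. It consists of $2j\ge2$ edges, all named $e$. Let $P_j$ be this path together with the $u$-edge and the $f$-edge at its ends. We map the component onto $P_j$.

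The second legs of $u$-edges and $f$-edges go to those of $P_j$. For any other vertex let $\delta\le\infty$ be its distance, along $e$-edges, from the posts with a $u$-edge. Send it to position $\min(\delta,2j)$ of the path if it is a post, and to position $\min(\delta,2j-1)$ otherwise. This preserves the $e$-edges and the $u$-edges. It preserves the $f$-edges because their posts have $\delta\ge2j$.

So the component equals $P_j$. The same map sends $P_{j'}$ into $P_j$ for $j'\ge j$. Hence the query has at most one component for each of the two sets of three names, and the claim follows.

*The decision.* If $\varphi$ is unsatisfiable, the output consists of $O(n^2)$ queries, so an output polynomial algorithm stops within a known polynomial time. Run it for that long. Then $\varphi$ is satisfiable iff the algorithm has not stopped or has output a crossing query. □

The bound on the width in Corollary 4.1 is therefore needed. Separation is needed as well, even if all modes have just one input.

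**Theorem 5.2** *Consider the non-separated scheme with a key of type $A$ and the modes $r(+A,\#,-B)$ and $r(-A,\#,+B)$, both of infinite recall. Its mining problem has no output polynomial algorithm unless* P = NP.

**Proof** The queries are bipartite trees with labelled edges, rooted at the key. Use the graphs of case (C), with $e$, $f$ and $v$ as labels. Delete the $u$-edge and let the first post be the key, which the copies for a clause share. Let $n$ be the number of edges of a row.

The image of a query with a $v$-edge contains a whole row. As before, such a query is frequent iff it is the row of a satisfying assignment. Any other frequent query is empty, or maps onto one $e$-edge at the key, or maps onto a shortest path from the key that ends with an $f$-edge. The last map is the distance map above, with distances taken from the key. These queries form $O(n)$ classes, and the proof ends in the same way. □

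## 6 Conclusions and further work

For separated biases with a bounded number of inputs per mode, we extended FARMER's guarantee to function symbols and to repetition of any fixed width, with an incremental polynomial bound on the search. For separated schemes with recalls 1 and $\infty$, and data that respects them, joins mark the exact border of tractability unless P = NP.

The degree of our polynomial grows with $w$ and $k$, and we have not implemented the algorithm. It remains open whether the degree can be made independent of $w$, and whether polynomial delay is possible for every fixed width. We have also not classified all schemes with other recalls. The simplest open case joins a mode of infinite recall with a mode of recall 2.

## References

[Dehaspe and De Raedt, 1997] L. Dehaspe and L. De Raedt. Mining association rules in multiple relations. In *Proceedings of ILP 1997*, pages 125–132, 1997.

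[Dries and Nijssen, 2012] A. Dries and S. Nijssen. Mining patterns in networks using homomorphism. In *Proceedings of the SIAM International Conference on Data Mining*, 2012. arXiv:1110.3225.

[Goethals and Van den Bussche, 2002] B. Goethals and J. Van den Bussche. Relational association rules: getting WARMeR. arXiv:cs/0206023, 2002.

[Horváth and Ramon, 2010] T. Horváth and J. Ramon. Efficient frequent connected subgraph mining in graphs of bounded tree-width. *Theoretical Computer Science*, 411:2784–2797, 2010.

[Johnson *et al.*, 1988] D. S. Johnson, M. Yannakakis, and C. H. Papadimitriou. On generating all maximal independent sets. *Information Processing Letters*, 27:119–123, 1988.

[Kuželka and Železný, 2011] O. Kuželka and F. Železný. Block-wise construction of tree-like relational features with monotone reducibility and redundancy. *Machine Learning*, 83:163–192, 2011.

[Muggleton, 1995] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

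[Nijssen and Kok, 2001] S. Nijssen and J. Kok. Faster association rules for multiple relations. In *Proceedings of IJCAI 2001*, 2001.

[Nijssen and Kok, 2003] S. Nijssen and J. Kok. Efficient frequent query discovery in FARMER. In *Proceedings of PKDD 2003*, 2003.

[Plotkin, 1969] G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pages 153–163. Edinburgh University Press, 1969.

[Ramon *et al.*, 2011] J. Ramon, S. Roy, and J. Daenen. Efficient homomorphism-free enumeration of conjunctive queries. In *Preliminary Papers of ILP 2011*, 2011.

[Yannakakis, 1981] M. Yannakakis. Algorithms for acyclic database schemes. In *Proceedings of VLDB 1981*, pages 82–94, 1981.
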